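# A RANDOM LINE SEARCH WITH THE MEDIAN RELAXING FUNCTION MINIMIZES CONVEX FUNCTIONS IN POLYNOMIALLY MANY STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hendrata and Subramanian [Int. J. Pure Appl. Math., Vol. 83, No. 2] proposed the median of the last $M$ function values as the acceptance level of a nonmonotone line search. We combine their rule with a random step along the line joining the current iterate to a good earlier one. The method uses only comparisons of function values. We prove that, with high probability, it minimizes any closed convex function on $\mathbb R^n$ with bounded level sets to relative accuracy $\varepsilon$ in $O(M(\ln D+n\ln(1/\varepsilon)))$ iterations. Here the starting points are drawn from an ellipsoid on which the function is bounded, $D$ is the relative diameter of the initial level set, and $M$ must exceed a polynomial in $n$, $\ln D$ and $\ln(1/\varepsilon)$. No smoothness or strong convexity is assumed. For a larger polynomial $M$ we also determine, after an initial phase, the rate at which the level sets lose volume. For the median, or any other fixed quantile, this rate is the same for all such functions.

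**AMS Subject Classification:** 90C56, 90C25, 60J22

**Key Words:** nonmonotone line search, relaxing function, median, direct search, convex minimization, polynomial complexity

## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x),$$

where $f$ is convex but need not be differentiable. A line search method chooses a direction $p_k$ and a stepsize $\lambda_k$, and sets

$$x_{k+1}=x_k+\lambda_kp_k. \tag{1.1}$$

For differentiable $f$ the usual acceptance test is

$$f(x_{k+1})<R(k)+\delta\lambda_k\nabla f(x_k)^Tp_k. \tag{1.2}$$

Armijo's choice $R(k)=f(x_k)$ forces descent, and can force very short steps in a narrow valley. Grippo, Lampariello and Lucidi [1] took for $R(k)$ the largest of the recent function values, and Zhang and Hager [2] took an average. Hendrata and Subramanian [3] called such an $R(k)$ a *relaxing function* and proposed the median of the last $M$ values. They observed that any fixed position in the sorted list may be used, and surmised that the best position depends on the problem.

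The available theory does not show that relaxation removes the difficulty with valleys. The worst case bounds in [4, 5] concern smooth functions and are no better than the monotone ones; see also [6] for nonmonotone direct search. Among monotone methods without derivatives, Improving Hit-and-Run is polynomial on suitably scaled quadratics [7], and the linear rate of Random Pursuit depends on the condition number [8]. The Nelder–Mead method builds its directions from earlier iterates, but it can fail on a strictly convex function of two variables [9].

In this paper we show that the median rule, with a long enough memory, makes a very simple line search polynomial on convex functions, however narrow or sharp their valleys. Each iteration picks at random one of the best recent iterates. It then moves along the line joining that iterate to $x_k$, to a random point whose value does not exceed the median.

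Polynomial algorithms that use only function values are well known. They rely on cutting planes [10, 11], or on random walks run in phases with the geometry estimated anew in each phase [12, 13]. Their exponents are much smaller than ours. The method studied here has no cuts, phases, temperature or metric, and we know of no earlier bound polynomial in $n$ and $\ln(1/\varepsilon)$ for a direct search of this kind on general convex functions.

Several ingredients are borrowed. The move is a one-sided form of the snooker move of Gilks, Roberts and George [14], related to the stretch move of [15]. Past states are used to generate such moves in [16]. Measuring progress by the volume of a level set is the idea of pure adaptive search [17] and nested sampling [18], whose basic analyses assume exact uniform samples. We compare an adaptive chain with a frozen one as in [19], and control total variation by increments of entropy as in [20]. The main new step is Lemma 3.1. It lets us show that the earlier iterates spread out across the level set, and stay spread out while the median falls.

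Section 2 states the algorithm and the two main theorems, which are proved in Sections 3 and 4. Section 5 shows that Improving Hit-and-Run, by contrast, needs superpolynomially many steps on the maximum norm. Section 6 has some closing comments.

We use the Euclidean norm and write $f_k$ for $f(x_k)$, $x^*$ for a minimizer and $f_*$ for $f(x^*)$. The letter $C$ denotes constants that may change from line to line. Differential entropy is denoted by $h$; its standard properties and Pinsker's inequality are in [21]. We need two other results.

- *John's theorem* [22]. Every convex body in $\mathbb R^n$ has an affine image that contains the unit ball and lies in the concentric ball of radius $n$.
- *The Poincaré inequality* [23]. If $g$ is Lipschitz on a convex body $K$ and has mean $\bar g$ there, then

$$\int_K|g-\bar g|\le\tfrac12\operatorname{diam}(K)\int_K\|\nabla g\|. \tag{1.3}$$

The symbol □ closes a proof.

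## 2. Median Line Search Algorithm

Fix $q\in(0,1]$ and a memory $M$. Put $r=\lceil qM\rceil$ and $m=\lfloor r/2\rfloor$, and assume $r\ge2$. The *window* at time $k$ consists of $x_{k-M+1},\dots,x_k$, and the relaxing function is

$$R(k)=\text{the $r$-th smallest of } f_{k-M+1},\dots,f_k. \tag{2.1}$$

For $q=1/2$ and odd $M$ this is the median of [3]. For $q=1$ it is the maximum of [1]. The following property is essentially that of [3, Theorem 2.1].

**Lemma 2.1.** *If $f_{k+1}\le R(k)$, then $f_{k+1}\le R(k+1)\le R(k)$.*

*Proof.* At least $r$ values in the old window are at most $R(k)$. At most one of them leaves and $f_{k+1}$ enters, so $R(k+1)\le R(k)$. At most $r-1$ old values are smaller than $f_{k+1}$, so $f_{k+1}\le R(k+1)$. □

**Algorithm 2.1.** (Median Line Search Algorithm) Let

(i) $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous with bounded level sets, and $Q$ a solid ellipsoid on which $f$ is bounded above;

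(ii) $x_{1-M},\dots,x_0$ be independent uniform points of $Q$, relabeled so that their values are nonincreasing;

(iii) $x_{k+1}$, $k\ge0$, be obtained as follows.

(a) Let $Y_k$ consist of the $m$ best points of the window other than $x_k$, ties being broken by index. Choose an *anchor* $y_k$ uniformly from $Y_k$.

(b) Let $t_k^*$ be the largest $t$ with $f(y_k+t(x_k-y_k))\le R(k)$. Draw $U_k$ uniformly from $(0,1)$ and set

$$x_{k+1}=y_k+U_k^{1/n}\,t_k^*\,(x_k-y_k). \tag{2.2}$$

The algorithm is affine invariant, so we take $Q$ to be the unit ball. Put

$$\Delta=\sup_Qf-f_*,\qquad S=\{f\le f_*+\Delta\},\qquad D=\operatorname{diam}S\ge2,$$

$$K_k=\{f\le R(k)\},\qquad V_k=\operatorname{vol}K_k.$$

We assume $\Delta>0$, since otherwise the starting points are minimizers.

### 2.1. Remarks

1. By Lemma 2.1, both $x_k$ and $y_k$ lie in $K_k$. The iterates are almost surely distinct. Hence $1\le t_k^*<\infty$ and the algorithm is well defined.

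2. Step (2.2) has the form (1.1) with $p_k=y_k-x_k$ and a stepsize of either sign. The acceptance test is (1.2) with $\delta=0$ and equality allowed. Convex constraints are covered by letting $f=+\infty$ outside the feasible set.

3. It is not necessary to compute $t_k^*$. Find the least integer $j\ge1$ for which $t=2^{j/n}$ is rejected, by doubling and then bisecting $j$. Then draw $t^n$ uniformly from $(0,2^j)$ until $t$ is accepted. This gives (2.2) exactly, with $O(\ln(2+j))$ evaluations on average.

4. To bound $j$, let $d_k$ be the least distance between the points generated up to time $k$, so that $t_k^*\le D/d_k$. For $0<u<1$ we have $\Pr(d_0\le u)\le M^2u$. The point $x_{k+1}$ has density at most $n/d_k$ on its segment, so $\Pr(d_{k+1}\le ud_k)\le2n(k+M)u$. Hence $\mathbb E\ln t_k^*\le\ln D+C(k+1)\ln(n(k+M))$. By Jensen's inequality, iteration $k$ needs $O(\ln(k+M))$ evaluations on average whenever $M\ge n+\ln D$.

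Given an accuracy $\varepsilon$ and a failure probability $\nu$, both in $(0,1/2]$, put

$$B=\ln\frac{nD}{\varepsilon\nu},\qquad k_0=M(\lceil\log_2D\rceil+1).$$

**Theorem 2.2.** (Polynomial Complexity Theorem) *For each $q\in(0,1)$ there is a constant $C$, depending only on $q$, with the following property. If $M\ge Cn^{11}B^3$, then with probability at least $1-\nu$ Algorithm 2.1 satisfies*

$$f_k-f_*\le\varepsilon\Delta\qquad\text{for all }k\ge k_0+CMn\ln(1/\varepsilon).$$

For the median, with the least such $M$, this takes $O(n^{12}B^4)$ iterations.

To describe the actual rate, let $\gamma_1=0$, and for $q<1$ let $\gamma_q$ be the positive root of

$$\frac{1-e^{-\gamma}}{\gamma}=q. \tag{2.3}$$

**Theorem 2.3.** (Universal Rate Theorem) *For each $q\in(0,1]$ and $\omega>0$ there is a constant $C$, depending only on $q$ and $\omega$, with the following property. If $M\ge Cn^{23}B^3$, then with probability at least $1-\nu$ Algorithm 2.1 satisfies*

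$$\left|\ln\frac{V_l}{V_k}-\gamma_q\frac{k-l}{M}\right|\le\omega\frac{k-l}{M}+\gamma_q+\omega \tag{2.4}$$

*for all $k_0\le l\le k\le M^2$ such that $R(k)>f_*+\varepsilon\Delta$.*

For $q<1$ the accuracy $\varepsilon$ is reached before time $M^2$, so the restriction $k\le M^2$ matters only for the maximum.

## 3. The Search at a Fixed Level

We first hold the level set and the anchors fixed. Constants in this section are absolute.

Let $K$ be a convex body. For a unit vector $u$, put $w_K(u)=\max_Ku^Tx-\min_Ku^Tx$. A *slab* with normal $u$ and width $b$ is a set $\{s\le u^Tx\le s+b\}$. Let $Y\subset K$ be finite and nonempty, let $0<\theta<1$, and assume that

$$\text{every slab with normal $u$ and width $\theta w_K(u)$ holds at most a quarter of $Y$.} \tag{3.1}$$

The *frozen chain* $X_0,X_1,\dots$ starts at any point of $K\setminus Y$. It performs step (2.2) in $K$, with anchors drawn independently and uniformly from $Y$. All statements below are affine invariant, so by John's theorem we assume that $K$ lies between the balls of radii $1$ and $n$ about the origin.

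Let $\Pi_y$ be the action on densities of one step with anchor $y$. Polar coordinates about $y$ show that $\Pi_y$ is conditional expectation, for the uniform measure on $K$, given the direction from $y$. In particular $\Pi_y\rho$ is constant on each ray from $y$ in $K$. For a probability density $\rho$ on $K$ put

$$\sigma(\rho)=\frac1{|Y|}\sum_{y\in Y}\|\rho-\Pi_y\rho\|_1.$$

A *homothety* with center $z\in K$ and ratio $\beta\in(0,1]$ is the map $Hx=\beta x+(1-\beta)z$. It sends $K$ into itself, and we set

$$d(H)=\int_K|\rho(Hx)-\rho(x)|\,dx.$$

An *$a$-layer* of $K$ is a Borel subset of $E\setminus HE$, where $E\subset K$ is closed and convex, and $H$ has ratio $1-a$ and center in $E$. We need two examples.

(L1) If $K$ is a level set of $f$ and $v>f_*$, then $K\cap\{v-a(v-f_*)<f\le v\}$ is an $a$-layer. Take $E=K\cap\{f\le v\}$ and center $x^*$.

(L2) The part of $K$ in a slab of width $b\in(0,aw_K(u)/2]$ is an $a$-layer. Indeed, after replacing $u$ by $-u$ if necessary, the upper endpoint $v$ of the slab exceeds $\min_Ku^Tx$ by more than $w_K(u)/2$. Take $E=K\cap\{u^Tx\le v\}$, with center at a minimizer of $u^Tx$ on $K$.

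The first lemma transfers near invariance from homotheties centered at anchors to homotheties centered anywhere in $K$.

**Lemma 3.1.** *Assume (3.1), let $\rho$ be a probability density on $K$, and write $\sigma=\sigma(\rho)$. Then*

(i) *every $a$-layer with $a\le\min\{8\theta,1/(2n)\}$ has $\rho$-mass at most $na+Cn^2\sigma$;*

(ii) $\|\rho-1/\operatorname{vol}K\|_1\le Cn^4\sigma/\theta$.

*Proof.* We first show that every homothety $H$ with center $z\in K$ and ratio $1-a$, where $0<a\le1/(2n)$, satisfies

$$d(H)\le144\,n\,(1+8na/\theta)\,\sigma. \tag{3.2}$$

Call a homothety *mild* if its ratio $\beta$ is at least $1-1/(2n)$, so that $\beta^{-n}\le2$. If $H_2$ is mild, the substitution $x'=H_2x$ gives

$$|d(H_1H_2)-d(H_2)|\le\int_K|\rho(H_1H_2x)-\rho(H_2x)|\,dx\le2d(H_1). \tag{3.3}$$

Let $G$ be the set of $y\in Y$ with $\|\rho-\Pi_y\rho\|_1\le2\sigma$. It contains at least half of $Y$.

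*Case 1. $z\in G$.* Since $\Pi_z\rho(Hx)=\Pi_z\rho(x)$,

$$d(H)\le(1+\beta^{-n})\|\rho-\Pi_z\rho\|_1\le6\sigma.$$

*Case 2. $z\in\operatorname{conv}G$.* By Carathéodory's theorem, $z$ is a convex combination $\sum_{i=0}^nc_iy_i$ with $y_i\in G$. Then $H=H_0H_1\cdots H_n$, where $H_i$ has center $y_i$ and the ratios are determined by

$$\beta_0\cdots\beta_i=1-a(c_0+\dots+c_i).$$

All partial compositions are mild. Case 1 and (3.3) give $d(H)\le12(n+1)\sigma\le24n\sigma$.

*Case 3. $z\in K$ is arbitrary.* By (3.1), the width of $\operatorname{conv}G$ in each direction $u$ exceeds $\theta w_K(u)$. Comparing support functions, we get

$$\theta(K-K)\subset\operatorname{conv}G-\operatorname{conv}G.$$

Fix $y\in G$ and write $\theta(z-y)=y^+-y^-$ with $y^\pm\in\operatorname{conv}G$.

Suppose first that $a\le\theta/(4n)$. Let $H^-$ have center $y^-$ and ratio $\theta/(\theta+a)$. Then $H^-H$ has ratio at least $1-2a/\theta$, so it and $H^-$ are mild. Its center is

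$$\frac{\theta z+y^-}{1+\theta}=\frac{\theta y+y^+}{1+\theta}\in\operatorname{conv}G.$$

Case 2 and (3.3) give $d(H)\le d(H^-H)+2d(H^-)\le72n\sigma$.

For general $a$, put $j=\lceil8na/\theta\rceil$. Then $H$ is the $j$-th power of a homothety with center $z$ and ratio at least $1-2a/j\ge1-\theta/(4n)$. Repeated use of (3.3) proves (3.2).

For (i), observe that

$$\int_{HE}\rho=(1-a)^n\int_E\rho(Hx)\,dx\ge\int_E\rho-na-d(H).$$

Since $HE\subset E$, the claim follows from (3.2).

For (ii), take $a=1/(2n)$, and let $d\le Cn\sigma/\theta$ be the right side of (3.2). Let $\varphi$ be the probability density proportional to $(1-\|z\|)_+$. It is supported in $K$, with $\int\nabla\varphi=0$ and $\int\|\nabla\varphi\|=n+1$. For $x\in K$ put

$$g(x)=\int\rho((1-a)x+az)\,\varphi(z)\,dz.$$

Then $g$ is Lipschitz, $\int_K|g-\rho|\le d$, and

$$\nabla g(x)=-\frac{1-a}{a}\int\big[\rho((1-a)x+az)-\rho(x)\big]\nabla\varphi(z)\,dz.$$

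Thus $\int_K\|\nabla g\|\le2n(n+1)d$, and (1.3) gives $\int_K|\rho-\bar g|\le5n^3d$. As $\rho$ has mass one, $\|\rho-1/\operatorname{vol}K\|_1\le10n^3d$. □

The chain starts at a point, so we must show that it soon acquires a density. Put $\Lambda=\ln(2n/\theta)$.

**Lemma 3.2.** *Assume (3.1). There are a $\sigma$-field $\mathcal G$ and a $\mathcal G$-measurable time $\tau\ge1$, with $\mathbb E\tau\le32n$, such that, given $\mathcal G$, the sequence $X_\tau,X_{\tau+1},\dots$ follows the frozen transition rule and $X_\tau$ has a density with*

$$h(X_\tau)\ge\ln\operatorname{vol}K-Cn\Lambda.$$

*Proof.* Divide the steps into groups of $J=16n$. Consider a group with starting point $x$ and anchors $y_1,\dots,y_J$, and put $v_j=y_j-y_{j+1}$. Call the group *successful* if $\|x-y_1\|>\theta$ and there is a set $I$ of $n$ indices with $|\det(v_j)_{j\in I}|\ge\theta^n$.

Since $w_K\ge2$, the first condition fails with probability at most $1/4$, by (3.1). For the second, examine in turn the $8n$ independent vectors $v_j$ with $j$ odd. At each stage take a unit vector $u$ orthogonal to those already kept, and keep the next vector if $|u^Tv_j|>\theta$. By (3.1) this has probability at least $3/4$. On average at most $4n/3$ trials are needed to keep $n$ vectors, so by Markov's inequality the second condition fails with probability at most $1/6$.

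Thus each group succeeds with probability at least $1/2$, whatever the past. Let $\tau$ be the end of the first successful group, so that $\mathbb E\tau\le2J$. Let $\mathcal G$ record everything before that group, together with its anchors. The uniform variables of the group, and all later choices, are independent of $\mathcal G$.

Condition on $\mathcal G$, and number the points of the group $X_0=x,X_1,\dots,X_J$. Write

$$X_j=y_j+t_j(X_{j-1}-y_j),\qquad t_j=t_j^*U_j^{1/n},\qquad1\le t_j^*\le\frac{2n}{\|X_{j-1}-y_j\|}.$$

Given $X_{j-1}$, the point $X_j$ has density at most $n/\|X_{j-1}-y_j\|$ on its segment. Hence

$$\mathbb E\ln\frac{\|X_{j-1}-y_j\|}{\|X_j-y_{j+1}\|}\le1+\ln(2n).$$

Since $\|x-y_1\|>\theta$, it follows that $\mathbb E|\ln t_j|\le Cn\Lambda$. The variables $\ell_j=\sum_{i>j}\ln t_i$, $0\le j<J$, therefore satisfy

$$\mathbb E|\ell_j|\le Cn^2\Lambda,\qquad\mathbb E\ell_j\ge-J/n=-16.$$

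Given its predecessors, $-\ln t_j$ is a translate of an exponential variable with mean $1/n$. The passage from $(\ln t_j)$ to $\ell=(\ell_j)$ preserves volume, so $h(\ell)=J(1-\ln n)$. A real random variable $Z$ has entropy at most $\ln(2e\,\mathbb E|Z|)$. Consequently

$$h(\ell_I\mid\ell_{I^c})\ge h(\ell)-\sum_{j\notin I}h(\ell_j)\ge-Cn\Lambda.$$

Unrolling the recursion gives

$$X_J=y_J+e^{\ell_0}(x-y_1)+\sum_{j=1}^{J-1}e^{\ell_j}v_j.$$

For fixed $\ell_{I^c}$, the map from $\ell_I$ to $X_J$ is a diffeomorphism onto its image. So $X_J$ has a density, and

$$h(X_J)\ge h(X_J\mid\ell_{I^c})\ge h(\ell_I\mid\ell_{I^c})+\sum_{j\in I}\mathbb E\ell_j+n\ln\theta\ge-Cn\Lambda.$$

Finally, $\operatorname{vol}K\le(2n)^n$. □

**Lemma 3.3.** *Assume (3.1), and let $\mu$ be the average of the laws of $X_1,\dots,X_T$. Then*

(i) *every $a$-layer $A$ with $a\le\min\{8\theta,1/(2n)\}$ satisfies $\mu(A)\le na+Cn^2\sqrt{n\Lambda/T}$;*

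(ii) *every Borel set $A\subset K$ satisfies $|\mu(A)-\operatorname{vol}A/\operatorname{vol}K|\le Cn^4\theta^{-1}\sqrt{n\Lambda/T}$.*

*Proof.* We may assume $T\ge n$. Condition on $\mathcal G$, and let $\rho_j$ be the density of $X_j$ for $j\ge\tau$. Since $\Pi_y$ is a conditional expectation, Pinsker's inequality gives

$$h(\Pi_y\rho_j)-h(\rho_j)=\int\rho_j\ln\frac{\rho_j}{\Pi_y\rho_j}\ge\tfrac12\|\rho_j-\Pi_y\rho_j\|_1^2.$$

Now $\rho_{j+1}$ is the average of the $\Pi_y\rho_j$, and entropy is concave. Hence $h(\rho_{j+1})-h(\rho_j)\ge\frac12\sigma(\rho_j)^2$. No density on $K$ has entropy above $\ln\operatorname{vol}K$, so Lemma 3.2 yields $\sum_{j\ge\tau}\sigma(\rho_j)^2\le Cn\Lambda$. By the Cauchy–Schwarz inequality,

$$\frac1T\sum_{\tau\le j\le T}\sigma(\rho_j)\le C\sqrt{n\Lambda/T}.$$

Apply Lemma 3.1 to each $\rho_j$ and take expectations. The times $j<\tau$ add at most $32n/T$, which is absorbed in the stated errors. □

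## 4. Proofs of the Main Theorems

We return to Algorithm 2.1. Let $\kappa=q(1-q)/12$ if $q<1$, and $\kappa=1/12$ if $q=1$. Fix $\eta\in(0,\kappa/10]$. Constants may now depend on $q$ and $\eta$. Put

$$\bar\theta=\frac{\kappa}{100n},\qquad\theta_k=\bar\theta\min\{1,\,2^{\lfloor k/M\rfloor}/D\}.$$

Then $\ln(2n/\theta_k)\le CB$, and $\theta_k=\bar\theta$ for $k\ge k_0-M$.

Take $T=\lceil C_1n^5B\rceil$ for Theorem 2.2 and $T=\lceil C_1n^{11}B\rceil$ for Theorem 2.3. Choose $C_1$ so that the last term in Lemma 3.3(i) is at most $\eta$ for all $\theta\ge\theta_0$. In the second case, require also that the bound in Lemma 3.3(ii) be at most $\eta$ for $\theta=\bar\theta$. In either theorem, the hypothesis on $M$ lets us assume

$$M\ge C_2\,nBT^2, \tag{4.1}$$

with $C_2$ as large as needed. In particular $6T\le\eta M$ and $m\ge qM/3$.

Call the time $k$ *regular* if $R(k)>f_*+\varepsilon\Delta$ and each of the following sets holds at most $\kappa M$ points of the window:

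(a) every slab with normal $u$ and width $\theta_kw_{K_k}(u)$;

(b) every band $\{v-\theta_k(v-f_*)<f\le v\}$ with $\varepsilon\Delta\le v-f_*\le\Delta$.

At a regular time, (3.1) holds for $K_k$, $Y_k$ and $\theta_k$, because $\kappa M\le m/4$. Also, for $y\in Y_k$, at least $r-m>\kappa M$ window values lie in $[f(y),R(k)]$. So (b), with $v=R(k)$, gives

$$R(k)-f(y)\ge\theta_0\varepsilon\Delta\qquad(y\in Y_k). \tag{4.2}$$

**Lemma 4.1.** *With probability at least $1-\nu$, every time $k\le M^2$ with $R(k)>f_*+\varepsilon\Delta$ is regular.*

*Proof.* *Step 1. A finite family of test sets.* Let $\zeta=\eta\varepsilon\theta_0/(5D)$. The family $\mathcal A$ consists of two kinds of sets:

- slabs with normal in a fixed $\zeta$-net of the unit sphere and endpoints in $\zeta D\,\mathbb Z\cap[-2D,2D]$;
- sets $\{v_1<f\le v_2\}$ with $v_1-f_*$ and $v_2-f_*$ in $\zeta\Delta\,\mathbb Z\cap[-\Delta,2\Delta]$.

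The net can be chosen so that $\ln|\mathcal A|\le CnB$.

Suppose $R(k)>f_*+\varepsilon\Delta$. Then $K_k\supset x^*+\varepsilon(S-x^*)$, so $w_{K_k}\ge2\varepsilon$. The part in $S$ of a slab (a) therefore lies in a test slab, with normal $u'$ say, of width at most

$$\theta_kw_{K_k}(u')+5\zeta D\le2\theta_kw_{K_k}(u').$$

A band (b) lies in a test set with $v_2-v_1\le2\theta_k(v_2-f_*)$. By (L1) and (L2), in both cases the test set meets every level set $K\supset K_k$ in a $4\theta_k$-layer of $K$.

*Step 2. The starting points.* Let $E\setminus HE$ be an $a$-layer of $S$ with $a=4\theta_0$. Since $H$ moves points of $S$ by at most $aD$, the set $HQ$ lies in the ball of radius $1+aD$. Hence

$$\operatorname{vol}(Q\cap HE)\ge(1-a)^n\operatorname{vol}(Q\cap E)-\big((1+aD)^n-1\big)\operatorname{vol}Q.$$

The layer thus occupies at most a fraction $3naD=0.12\kappa$ of $Q$. By Hoeffding's inequality, outside an event of probability $|\mathcal A|e^{-2\eta^2M}$, every test set that meets $S$ in a $4\theta_0$-layer holds at most $(0.12\kappa+\eta)M$ starting points.

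*Step 3. Coupling with frozen chains.* For $b\ge0$, *block* $b$ consists of the indices $bT+1,\dots,(b+1)T$. Call it regular if the time $i=bT$ is regular. Alongside a regular block we run, for $T$ steps, the frozen chain with body $K_i$, anchor set $Y_i$ and starting point $x_i$. Let $\mu_b$ be its averaged law, given the past at time $i$.

Suppose the two processes agree up to time $j$. Each iteration replaces at most two elements of the anchor set, so the two anchors can be made equal except with probability $2T/m$. If they are equal, draw the frozen point. Use it as $x_{j+1}$ if it lies in $K_j$, and otherwise draw $x_{j+1}$ afresh with the same anchor. This gives the correct law, since (2.2) for $K_i$, conditioned on landing in $K_j$, is (2.2) for $K_j$. If the anchors differ or the frozen point is rejected, we say that the block *breaks*, and the two processes continue independently.

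By convexity, the frozen point with anchor $y$ has value at most $f(y)+U^{1/n}(R(i)-f(y))$. So the conditional probability of a break at time $j$ is at most

$$\frac{2T}m+\frac nm\sum_{y\in Y_i}\min\left\{1,\frac{R(i)-R(j)}{R(i)-f(y)}\right\}. \tag{4.3}$$

Fix an iterate $y$. Let $i_1<\dots<i_s$ be the starting times of the regular blocks whose anchor sets contain $y$, and put $g_l=R(i_l)-f(y)$. By (4.2), $\Delta\ge g_1\ge\dots\ge g_s\ge\theta_0\varepsilon\Delta$. Hence

$$\sum_{l=1}^s\min\left\{1,\frac{R(i_l)-R(i_l+T)}{g_l}\right\}\le1+\sum_{l<s}\ln\frac{g_l}{g_{l+1}}\le CB. \tag{4.4}$$

Let $\mathcal B_k$ be the set of regular blocks contained in the window at time $k$. Their anchors come from at most $2M$ iterates. By (4.3) and (4.4), the conditional break probabilities in these blocks sum, on every sample path, to at most $CnBT$.

For adapted indicators $I_j$ with conditional means $\pi_j$, the process $\exp\sum(I_j-(e-1)\pi_j)$ is a supermartingale. In view of (4.1), it follows that at most $\eta M/T$ blocks of $\mathcal B_k$ break, except with probability $e^{-\eta M/(2T)}$.

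*Step 4. Counting.* Let $Z_b(A)$ be the fraction of the frozen points of block $b$ that lie in $A$. Regularity of a block is known when it starts, and the conditional mean of $Z_b(A)$ is $\mu_b(A)$. By the Azuma–Hoeffding inequality,

$$\Pr\left(\Big|\sum_{b\in\mathcal B_k}\big(Z_b(A)-\mu_b(A)\big)\Big|>\frac{\eta M}T\right)\le2e^{-2\eta^2M/T}.$$

By (4.1), $M/T\ge\max\{C_2nB,\sqrt M\}$. So for large $C_2$, the exceptional events of Steps 2–4, taken over all $k\le M^2$ and $A\in\mathcal A$, have total probability at most $\nu$. We work outside them.

At most $2T$ positive indices of a window lie outside its complete blocks. Hence, if all times before $k$ are regular, then for every $A\in\mathcal A$,

$$\Big|\#\{j\ge1:\ k-M<j\le k,\ x_j\in A\}-T\sum_{b\in\mathcal B_k}\mu_b(A)\Big|\le3\eta M. \tag{4.5}$$

*Step 5. Induction.* Let $k\le M^2$ and $R(k)>f_*+\varepsilon\Delta$, and suppose that all earlier times are regular. Take a set of type (a) or (b), and let $A$ be its test set from Step 1.

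For $b\in\mathcal B_k$ we have $bT\ge k-M$, and so $4\theta_k\le8\theta_{bT}$. Lemma 3.3(i) gives

$$\mu_b(A)\le4n\bar\theta+\eta=0.04\kappa+\eta.$$

The window contains starting points only if $k<M$. In that case $\theta_k=\theta_0$ and Step 2 applies. By (4.5), the window has at most $(0.16\kappa+5\eta)M\le\kappa M$ points in $A$. Thus $k$ is regular. □

*Proof of Theorem 2.2.* Take $\eta=\kappa/10$ and work on the event of Lemma 4.1. Let $k_0\le k\le M^2-M$, and suppose $R(k+M)>f_*+\varepsilon\Delta$. All values in the window at time $k+M$ are at most $R(k)$. At least $M-r+1>\kappa M$ of them are at least $R(k+M)$. Condition (b) at time $k+M$, with $v=R(k)$, therefore forces

$$R(k+M)-f_*\le(1-\bar\theta)\,(R(k)-f_*).$$

The time $N=k_0+M\lceil\bar\theta^{-1}\ln(1/\varepsilon)\rceil$ is at most $M^2$, by (4.1). It follows that $R(N)\le f_*+\varepsilon\Delta$. By Lemma 2.1, $f_k\le R(N)$ for all $k\ge N$. □

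*Proof of Theorem 2.3.* We use the event constructed in the proof of Lemma 4.1, with $\eta$ chosen below. Let $k_0\le k\le M^2$ and $R(k)>f_*+\varepsilon\Delta$.

Take adjacent levels $v^-<R(k)\le v^+$ of the grid in Step 1. The sets $\{f\le v^\pm\}$ belong to $\mathcal A$. Shrinking toward $x^*$ shows that

$$\frac{\operatorname{vol}\{f\le v^+\}}{\operatorname{vol}\{f\le v^-\}}\le\left(\frac{v^+-f_*}{v^--f_*}\right)^n\le(1+2\zeta/\varepsilon)^n\le1+\eta.$$

Every $b\in\mathcal B_k$ has $\theta_{bT}=\bar\theta$, so Lemma 3.3(ii) gives

$$\big|\mu_b\{f\le v^\pm\}-V_k/V_{bT}\big|\le2\eta.$$

The window has at least $r$ points in $\{f\le v^+\}$ and fewer than $r$ in $\{f\le v^-\}$. Also, $V_k/V_j$ is monotone in $j$ and lies in $[0,1]$ for $j\le k$. Hence $T\sum_bV_k/V_{bT}$ differs from $\sum_{i=1}^MV_k/V_{k-i}$ by at most $3T$. Combining these facts with (4.5), and writing $W_k=1/V_k$, we obtain

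$$(q-6\eta)W_k\le\frac1M\sum_{i=1}^MW_{k-i}\le(q+6\eta)W_k. \tag{4.6}$$

Thus the reciprocal volumes nearly satisfy a linear recurrence in which $f$ does not appear.

The sum $\Gamma(\gamma)=M^{-1}\sum_{i=1}^Me^{-\gamma i/M}$ is within $1/M$ of the strictly decreasing function on the left of (2.3). Put $\gamma^\pm=\gamma_q\pm\omega$. Choose $\eta$ small and $C_2$ large, depending on $q$ and $\omega$, so that $\Gamma(\gamma^+)\le q-6\eta$ and, if $\gamma^->0$, also $\Gamma(\gamma^-)\ge q+6\eta$.

Fix $l\ge k_0$. Since $W_j$ is nondecreasing, the inequality

$$W_j\le W_l\,e^{\gamma^+(j-l+M)/M}$$

holds for $l-M\le j\le l$. The left half of (4.6) extends it by induction up to $j=k$. If $\gamma^->0$, the inequality

$$W_j\ge W_l\,e^{\gamma^-(j-l-M)/M}$$

holds for $l\le j\le\min\{k,l+M\}$, and the right half of (4.6) extends it in the same way. If $\gamma^-\le0$, we use $W_k\ge W_l$ instead. Taking logarithms gives (2.4). □

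## 5. Comparison with a Monotone Search

Improving Hit-and-Run [7] is the classical monotone random line search. It draws a standard Gaussian direction $p$ and moves from $x$ to a uniform point of the segment $\{x+\lambda p: f(x+\lambda p)\le f(x)\}$. It is slow even on a well scaled convex function, and from a random start.

**Theorem 5.1.** *Let $f(x)=\max_i|x^{(i)}|$, and start Improving Hit-and-Run at a uniform point of $[-1,1]^n$. The probability that it reaches $f\le1/2$ within $\exp(n^{1/4})$ iterations tends to zero as $n\to\infty$.*

*Proof.* Put $A=2n^{1/4}$, and fix $x$ with $1/2<f(x)\le1$. Let $L(p)$ be the largest acceptable $\lambda\ge0$, and let $G(p)$ be the largest decrease of $f$ for $\lambda\ge0$. Almost surely one of $L(p)$ and $L(-p)$ is zero. The decrease is concave along the segment, so its mean there is at least half its maximum. By symmetry, the expected decrease in one iteration is at least $\mathbb EG$.

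Let $0<s\le1$. The event $L\ge s$ says that, for every $i$, the coordinate $p^{(i)}$ lies in

$$I_i=\big[-(f(x)+x^{(i)})/s,\ (f(x)-x^{(i)})/s\big].$$

This interval contains $[0,1/2]$ or $[-1/2,0]$, so its Gaussian measure $\pi_i$ exceeds $1/6$. If $\Pr(L\ge s)\ge e^{-A}$, then $\sum_i(1-\pi_i)\le A$.

Shorten each $I_i$ by $b\le1/\sqrt{\ln n}$ at both ends. This removes Gaussian measure at most

$$Cb\big(\sqrt{\ln n}\,(1-\pi_i)+1/n\big).$$

Indeed, the Gaussian density at $z\ge0$ is at most $C(1+z)$ times the tail beyond $z$, which handles endpoints within $3\sqrt{\ln n}$ of the origin. Near any farther endpoint the density is below $1/n$.

Take $b=c/(A\sqrt{\ln n})$ with $c>0$ small. If $\Pr(L\ge s)\ge e^{-A}$, then given $L\ge s$, all coordinates lie in the shortened intervals with probability at least $1/2$. In that event $G\ge bs$. So in every case

$$\Pr(G\ge bs)\ge\tfrac12\big(\Pr(L\ge s)-e^{-A}\big).$$

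Integrating over $s\in(0,1]$, we find that the stepsize $\lambda$ satisfies

$$\mathbb E\min\{|\lambda|,1\}\le2\,\mathbb E\min\{L,1\}\le4\,\mathbb EG/b+2e^{-A}.$$

Stop the method when $f\le1/2$, or after $\lfloor e^{A/2}\rfloor$ iterations. The total decrease is at most $1$, so

$$\mathbb E\sum_k\min\{|\lambda_k|,1\}\le CA\sqrt{\ln n}. \tag{5.1}$$

With probability tending to one, the following three statements hold.

- The set $J$ of coordinates that are initially at least $3/4$ has at least $n/10$ elements.
- Every direction has a coordinate of modulus at least $2$, so that $|\lambda_k|\le1$.
- The mean over $J$ of the coordinates of every direction has modulus at most $\sqrt{20A/n}$.

To reach $f\le1/2$, the mean over $J$ of the coordinates of the iterate must fall by $1/4$. This requires $\sum_k|\lambda_k|\ge\frac14\sqrt{n/(20A)}$. By (5.1) and Markov's inequality, the probability of doing so is at most $CA^{3/2}\sqrt{(\ln n)/n}+o(1)$, which tends to zero. □

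## 6. Concluding Remarks

Relaxation does more in Algorithm 2.1 than permit longer steps. In a monotone method no earlier iterate lies strictly below the acceptance level. Under the median rule about half of the window does, and these points record the shape of the level set. Lemma 3.1 uses this information without forming any matrix. Theorem 5.1 concerns one monotone method, with a different choice of directions, and is not a lower bound for all monotone methods.

Theorem 2.3 bears on the surmise in [3] that the best position in the sorted list depends on the problem. For Algorithm 2.1 on convex functions, with a common and sufficiently long memory, fixed quantiles are ranked in the same order on every problem. Table 1 gives their rates. The median is about $2.6$ times as fast as the upper quartile, and its advantage over the maximum is unbounded as $M$ grows. We make no such claim for short memories, or for the Newton directions tested in [3].

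| $q$ | 1/4 | 1/2 (median) | 3/4 | 9/10 | 1 (maximum) |
|---|---|---|---|---|---|
| $\gamma_q$ | 3.921 | 1.594 | 0.606 | 0.215 | 0 |

Table 1: Limiting decrease of $\ln V_k$ per $M$ iterations, from (2.3)

The exponents $11$ and $23$ have not been optimized, and the resulting memories are far too long for practical use. Our memory also grows with $\ln(1/\varepsilon)$, so the theorems do not assert that $f_k\to f_*$ for a fixed $M$. The least memory that gives polynomial complexity remains to be found.
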